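# On the mixing-up effect for positive semidefinite linear systems: sharp iteration counts for HSS-preconditioned GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract** For consistent, non-Hermitian and positive semidefinite linear systems whose coefficient matrix has the same null space as its Hermitian part, we determine the worst-case number of steps of unrestarted GMRES with the Hermitian and skew-Hermitian splitting (HSS) preconditioner, applied in split form. The Hermitian part, the iteration parameter and a tolerance $\varepsilon\le e^{-2}$ are prescribed arbitrarily, and the worst case is taken over the skew-Hermitian part and the right-hand side. Our upper and lower bounds agree up to an absolute constant factor. They are obtained from the whole spectrum of the Hermitian part by solving one scalar differential equation, and they involve no condition number of an eigenvector basis. The upper bound comes from a general theorem on GMRES for matrices with positive definite Hermitian part. As a consequence, with a suitable parameter, HSS-preconditioned GMRES obeys an outlier bound of conjugate gradient type for every skew-Hermitian part. A version of this bound holds without the null space condition. Periodic convection-diffusion problems illustrate the results.

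**Keywords** Singular linear system · Positive semidefinite matrix · Hermitian and skew-Hermitian splitting · GMRES · Mixing-up effect · Superlinear convergence

**Mathematics Subject Classification** 65F10 · 65F08 · 15A42

## 1 Introduction

Let

$$Ax=b,\qquad A\in\mathbf C^{n\times n},\quad b\in\operatorname{range}(A),\tag{1.1}$$

be a possibly singular linear system. Write $H=\mathcal H(A)=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$, and suppose that $H\ne0$ is positive semidefinite. For a parameter $\alpha>0$, the *Hermitian and skew-Hermitian splitting* (**HSS**) iteration of Bai, Golub and Ng [5] is the stationary method with splitting matrix

$$M(\alpha)=\frac1{2\alpha}(\alpha I+H)(\alpha I+S).$$

Using the first factor as a left preconditioner and the second as a right preconditioner for GMRES gives the following method.

**The HSS-GMRES Method.** Given $x^{(0)}\in\mathbf C^n$, for $k=1,2,\ldots$ choose

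$$x^{(k)}\in x^{(0)}+\mathcal K_k\big(M(\alpha)^{-1}A,\;M(\alpha)^{-1}(b-Ax^{(0)})\big)$$

so as to minimize $\|(\alpha I+H)^{-1}(b-Ax^{(k)})\|_2$, where $\mathcal K_k$ denotes the Krylov subspace.

When $\operatorname{null}(A)=\operatorname{null}(H)$, Bai [3] proved that the HSS iteration is semi-convergent. For $\alpha_\star=\sqrt{\gamma_{\min}\gamma_{\max}}$ he bounded its asymptotic factor, and that of preconditioned GMRES, by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Here $\gamma_{\min}$ and $\gamma_{\max}$ are the extreme nonzero eigenvalues of $H$, and $\kappa=\gamma_{\max}/\gamma_{\min}$. See [4] for nonsingular semidefinite systems and [20] for multistep preconditioning.

This is the classical factor of the conjugate gradient (**CG**) method for $H$. However, CG responds to the whole spectrum of $H$, and can be far faster than this factor suggests [2,7]. Following Bertaccini et al. [8], Bai pointed to a similar *mixing-up effect* for HSS: under assumptions of non-normality and eigenvalue clustering, the actual rate is related to an average of the singular values of the iteration matrix. This raises the question that we answer here. How much of this effect does the spectrum of $H$ guarantee, whatever $S$ may be? For the stationary iteration it guarantees none, as $S=0$ shows. For HSS-GMRES the situation is different.

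The available GMRES theory does not settle the question. The eigenvalues of a non-normal matrix are compatible with any convergence curve [15]. The bounds in [6,12] use the Hermitian part, but only through its smallest eigenvalue. Bounds that account for outlying eigenvalues involve resolvent norms, spectral projectors or eigenvector bases [9,13]; see also [17] for low-rank decompositions. Moret's bound [19] uses all the singular values $\sigma_l$ of the iteration matrix. In the present setting it yields $\prod_{l\le k}\sigma_l/(1-\sigma_l)$, which gives no information as long as $\sigma_k\ge\frac12$.

In this paper, we determine the worst case for every $H$ and $\alpha$, up to an absolute constant factor. Let $\sigma_1\ge\cdots\ge\sigma_r$ be the numbers $|\alpha-\gamma|/(\alpha+\gamma)$, where $\gamma$ runs through the nonzero eigenvalues of $H$, and put $\sigma_l=0$ for $l>r$. Let $p(t)$ count the indices $l\le r$ with $1-\sigma_l\le t$. For $\varepsilon\le e^{-2}$, solve

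$$t\,\Psi'(t)=\frac{p(t)\Psi(t)}{p(t)+\Psi(t)}\quad(0<t\le1),\qquad\Psi(0+)=\ln\frac1\varepsilon,\tag{1.2}$$

and put

$$K=\min\Big\{k\ge1:\ \sum_{l=1}^k\ln\frac e{\sigma_l}>\Psi(1)\Big\}.\tag{1.3}$$

We prove that, in exact arithmetic, HSS-GMRES reduces its residual by the factor $\varepsilon$ within $225K$ steps whenever $\operatorname{null}(A)=\operatorname{null}(H)$. Conversely, some such system needs at least $K/(3\cdot10^5)$ steps. We have not tried to optimize these constants.

The upper bound is proved in Sect. 3, for general matrices with positive definite Hermitian part. The lower bound is proved in Sect. 4. Section 5 gives explicit bounds of CG type and treats the case $\operatorname{null}(A)\ne\operatorname{null}(H)$. Section 6 contains examples and discusses the choice of $\alpha$.

## 2 Notations and concepts

Norms are Euclidean or spectral. We write $s_1(X)\ge s_2(X)\ge\cdots$ for singular values, $\lambda_1(F)\le\lambda_2(F)\le\cdots$ for the eigenvalues of a Hermitian matrix, and $\ln_+x=\max\{\ln x,0\}$. The nonzero eigenvalues of $H$ are $\gamma_1\le\cdots\le\gamma_r$. Throughout, $E=\ln(1/\varepsilon)$, and $\mathcal P_k$ is the set of polynomials $\pi$ of degree at most $k$ with $\pi(1)=1$.

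We use the following known facts; see [14,16] for (F1)–(F3).

- **(F1)** $\lambda_l(I-\mathcal H(X))\ge1-s_l(X)$.
- **(F2)** $s_l(XYZ)\le\|X\|s_l(Y)\|Z\|$ and $\prod_{i\le l}s_i(XY)\le\prod_{i\le l}s_i(X)s_i(Y)$.
- **(F3)** $\operatorname{tr}(FG)\ge\sum_l\lambda_l(F)s_l(G)$ for Hermitian positive semidefinite $F$ and $G$.
- **(F4)** Let $P_1\le\cdots\le P_M$ and $Q_1\ge\cdots\ge Q_M$ be orthogonal projectors on a finite-dimensional space. If $\|Q_iXP_i\|\le1$ for all $i$, then there is a matrix $W$ with $\|W\|\le1$ and $Q_iWP_i=Q_iXP_i$ for all $i$. This is the block triangular form of Arveson's distance formula [1,21].

By [3, Lemma 3.1], $\operatorname{null}(A)=\operatorname{null}(H)\cap\operatorname{null}(S)$. Hence $\operatorname{range}(A)=\operatorname{null}(A)^\perp$ is invariant under $H$ and $S$. HSS-GMRES is GMRES on this subspace for the matrix

$$\mathbf A(\alpha)=2\alpha(\alpha I+H)^{-1}A(\alpha I+S)^{-1}=I-CQ,\tag{2.4}$$

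where $C=(\alpha I+H)^{-1}(\alpha I-H)$ is Hermitian and $Q=(\alpha I-S)(\alpha I+S)^{-1}$ is unitary. If $\operatorname{null}(A)=\operatorname{null}(H)$, the singular values of $CQ$ on this subspace are $\sigma_1,\ldots,\sigma_r$, and $\sigma_1<1$.

We define the *worst-case iteration count* $N(H,\alpha,\varepsilon)$ as the least $k$ such that

$$\|(\alpha I+H)^{-1}(b-Ax^{(k)})\|\le\varepsilon\,\|(\alpha I+H)^{-1}(b-Ax^{(0)})\|$$

for all skew-Hermitian $S$ with $\operatorname{null}(A)=\operatorname{null}(H)$, all $b\in\operatorname{range}(A)$ and all $x^{(0)}$. Right-preconditioned GMRES minimizes the true residual over the same space. Our upper bounds therefore apply to it after $\varepsilon$ is divided by the condition number of $\alpha I+H$.

Given any numbers $0<\delta_1\le\cdots\le\delta_r\le1$, put $p(t)=\#\{l\le r:\delta_l\le t\}$. Let $\Psi$ be the continuous, piecewise smooth solution of (1.2), and let $\Lambda=\Psi(1)$. We set $\delta_l=1$ for $l>r$. For HSS-GMRES we take $\delta_l=1-\sigma_l$.

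Thus $\Psi=E$ on $(0,\delta_1]$, and $\Lambda$ can be computed from the scalar recursion

$$\Psi(\delta_{l+1})-\Psi(\delta_l)+l\ln\frac{\Psi(\delta_{l+1})}{\Psi(\delta_l)}=l\ln\frac{\delta_{l+1}}{\delta_l},\qquad l=1,\ldots,r.$$

Equation (1.2) is equivalent to

$$\Big(\frac t{\Psi}\Big)'=\frac1{p+\Psi}.\tag{2.5}$$

So $\Psi$ is nondecreasing, $\Psi(t)/t$ is decreasing, and

$$E\le\Lambda\le\frac E{\delta_1},\qquad\frac1\Lambda\le\int_0^1\frac{dt}{p(t)+E}.\tag{2.6}$$

## 3 The upper bound

We first attach to a slow run of GMRES a Hermitian matrix whose eigenvalues have a large product and a small weighted sum. The proof uses standard properties of GMRES residuals [11,22] and, as in [19], the subdiagonal of the Arnoldi matrix.

**Lemma 3.1** *Let $\mathbf A$ have positive definite Hermitian part $F$. Suppose that its GMRES residuals satisfy $\|\mathbf r^{(k)}\|\ge e^{-E}\|\mathbf r^{(0)}\|>0$ for some $k\ge1$. Put*

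$$u_j=\frac{\mathbf r^{(j)}}{\|\mathbf r^{(j)}\|},\qquad\tau_j=\ln\frac{\|\mathbf r^{(0)}\|}{\|\mathbf r^{(j)}\|},\qquad G=\sum_{j=0}^{k-1}\frac{u_ju_j^*}{u_j^*Fu_j}.$$

*Then $0=\tau_0<\cdots<\tau_{k-1}\le E$ and $u_i^*u_j=e^{-|\tau_i-\tau_j|}$. The matrix $G$ has $k$ nonzero eigenvalues $\nu_1\ge\cdots\ge\nu_k$, and for every $\zeta\in\mathbf C$,*

$$\sum_{l=1}^k\lambda_l(F)\nu_l\le k,\qquad\prod_{l=1}^k\nu_l\,s_l(\mathbf A-\zeta I)\ge e^{-E}.\tag{3.7}$$

*Proof* Write $\mathcal K_j=\mathcal K_j(\mathbf A,\mathbf r^{(0)})$. For $i\le j$ we have $\mathbf r^{(i)}-\mathbf r^{(j)}\in\mathbf A\mathcal K_j$ and $\mathbf r^{(j)}\perp\mathbf A\mathcal K_j$. This gives the inner products.

Let $U=(u_0,\ldots,u_{k-1})$. Since $u_j\in\mathcal K_{j+1}$, the matrix $U^*\mathbf AU$ is upper triangular. Its diagonal entries have real parts $u_j^*Fu_j>0$. Hence the columns of $U$ form a basis of $\mathcal K_k$, the $\tau_j$ are distinct, and $G$ has rank $k$. The first inequality in (3.7) follows from $\operatorname{tr}(FG)=k$ and (F3).

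As $\mathbf r^{(k)}\ne0$, the Arnoldi vectors $v_0=u_0,v_1,\ldots,v_k$ exist. Put $V=(v_0,\ldots,v_{k-1})$ and $h_j=v_j^*\mathbf Av_{j-1}>0$. Let $\chi$ be the characteristic polynomial of $V^*\mathbf AV$. Changing the basis gives

$$\prod_{j<k}u_j^*Fu_j\le|\det(U^*\mathbf AU)|=|\chi(0)|\det(U^*U).$$

Since $\prod_l\nu_l=\det(U^*U)/\prod_{j<k}u_j^*Fu_j$, we obtain $\prod_l\nu_l\ge1/|\chi(0)|$.

The Arnoldi recurrence gives $\chi(\mathbf A)v_0=h_1\cdots h_kv_k$. The minimal residual property therefore yields $e^{-E}\le h_1\cdots h_k/|\chi(0)|$. Finally, $(v_1,\ldots,v_k)^*(\mathbf A-\zeta I)V$ is triangular with diagonal $h_1,\ldots,h_k$. By (F2), $h_1\cdots h_k\le\prod_{l\le k}s_l(\mathbf A-\zeta I)$. These three estimates give the second inequality. □

The special form of the inner products imposes a further constraint on $G$. It is related to differential inequalities for Lyapunov exponents of Schrödinger operators [10]. The identity between a Wronskian and a determinant in its proof goes back to Jost and Pais [18].

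**Lemma 3.2** *Let $0\le\tau_0<\cdots<\tau_{k-1}\le E$, let $u_i^*u_j=e^{-|\tau_i-\tau_j|}$, and let $G=\sum_jw_ju_ju_j^*$ with $w_j\ge0$. Then*

$$\operatorname{tr}\big(G(I+G)^{-1}\big)\le1+\frac E2+\frac12\ln\det(I+G).$$

*Proof* Consider continuous functions $\psi$ on $\mathbf R$ that satisfy $\psi''=\psi$ away from the nodes $\tau_j$ and

$$\psi'(\tau_j+)-\psi'(\tau_j-)=2w_j\psi(\tau_j).$$

Let $f$ be the solution equal to $e^\tau$ for $\tau\le0$, and $g$ the solution equal to $e^{-\tau}$ for $\tau\ge E$. Then $f'\ge f>0$ and $-g'\ge g>0$, and the Wronskian $W=f'g-fg'$ is constant.

Fix $j$. The function

$$\varphi(\tau)=e^{-|\tau-\tau_j|}-\sum_iw_ie^{-|\tau-\tau_i|}\,u_i^*(I+G)^{-1}u_j$$

has $\varphi(\tau_i)=u_i^*(I+G)^{-1}u_j$. It decays at $\pm\infty$ and satisfies the above equations, except for an additional jump $-2$ of its derivative at $\tau_j$. It is thus a multiple of $f$ to the left of $\tau_j$ and a multiple of $g$ to the right. The jump condition gives

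$$u_j^*(I+G)^{-1}u_j=\frac{2f(\tau_j)g(\tau_j)}W.\tag{3.8}$$

Evaluating $W$ at $\tau_j+$ shows that $\partial W/\partial w_j=2f(\tau_j)g(\tau_j)$. By (3.8), $\ln W$ and $\ln\det(I+G)$ have the same partial derivatives in the weights. As $W=2$ when all weights vanish, $W=2\det(I+G)$.

Now let $\omega=(fg)'/W$, so that $|\omega|\le1$. By (3.8), the jump of $\omega$ at $\tau_j$ is $2w_ju_j^*(I+G)^{-1}u_j$. These jumps add up to $2\operatorname{tr}(G(I+G)^{-1})$. Between the nodes, with $a_+=f'/f$ and $a_-=-g'/g$, we have

$$\omega'=\frac{2(fg+f'g')}W\ge-\frac{2a_+a_-}{a_++a_-}\ge-\frac{a_++a_-}2.$$

Integrating from $0-$ to $E+$ gives

$$2\operatorname{tr}\big(G(I+G)^{-1}\big)\le2+\frac12\ln\frac{f(E)}{f(0)}+\frac12\ln\frac{g(0)}{g(E)}.$$

Evaluating $W$ at $E+$ and at $0-$ shows that both quotients are at most $e^EW/2$. This completes the proof. □

The next lemma brings in the differential equation (1.2).

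**Lemma 3.3** *Let $\nu_1,\ldots,\nu_r\ge0$ and $V(y)=E+\frac12\sum_l\ln(1+y^2\nu_l)$. If $V(y)/y$ is nonincreasing for $y>0$, then*

$$V(1)\le\frac92\Lambda+\frac98\sum_l\delta_l\nu_l.$$

*Proof* Put $B=\sum_l\delta_l\nu_l$ and $T(t)=\sum_{l>p(t)}\nu_l$. Then $\int_0^1T(t)\,dt=B$, and $yV'(y)\le p(t)+y^2T(t)$ for all $t$ and $y$. Define the following functions of $t\in(0,1]$:

$$m=p+\Psi,\qquad\theta=\frac pm,\qquad y=\frac m2\sqrt{\frac t{\Lambda\Psi}},\qquad z=\frac{V(y)}m=\frac{V(y)}{2y}\sqrt{\frac t{\Lambda\Psi}}.$$

The function $y$ is increasing, $y(0+)=0$ and $z(0+)=1$. At a jump of $p$, the function $y$ jumps upwards, so $z$ does not increase.

Between the jumps, (1.2) gives $tm'/m=\theta(1-\theta)$ and $ty'/y=(\theta+\frac12)(1-\theta)\le\frac32(1-\theta)$. Since $(1-\theta)y^2/m=t/(4\Lambda)$, it follows that

$$tz'\le\frac32(1-\theta)\frac{p+y^2T}m-\theta(1-\theta)z=\theta(1-\theta)\Big(\frac32-z\Big)+\frac{3tT}{8\Lambda}.$$

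Thus $z'\le3T/(8\Lambda)$ wherever $z\ge\frac32$, and so $z\le\frac32+3B/(8\Lambda)$ throughout.

Let $t_*=\sup\{t\le1:y(t)\le1\}$. For $t_*<t\le1$ we have $m>2\sqrt{\Lambda\Psi/t}\ge2\Lambda$. Integrating (2.5) over $[t_*,1]$ then gives $\Psi(t_*)/t_*\le2\Lambda$. For $t<t_*$,

$$V(1)\le\frac{V(y)}y=2z\sqrt{\Lambda\Psi/t}.$$

Letting $t\uparrow t_*$ and using $\sqrt8\le3$ proves the assertion. □

We can now establish the general convergence theorem.

**Theorem 3.4** *Let $\mathbf A\in\mathbf C^{r\times r}$ satisfy $\|\mathbf A-\zeta I\|\le1$ for some $\zeta\in\mathbf C$, and $\lambda_l(\mathcal H(\mathbf A))\ge\delta_l$, where $0<\delta_1\le\cdots\le\delta_r\le1$. Suppose that the GMRES residuals satisfy $\|\mathbf r^{(k)}\|\ge e^{-E}\|\mathbf r^{(0)}\|>0$, where $E\ge2$. Then*

(a) $\displaystyle k\le\sum_{l=1}^k\ln\frac e{s_l(\mathbf A-\zeta I)}\le225\,\Lambda$;

(b) $\displaystyle k\le\frac{4e}t\Big(E+2+\sum_{l=1}^r\ln_+\frac t{\delta_l}\Big)$ *for every $t\in(0,1]$.*

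*Proof* We may assume $k\ge1$. Denote the sum in (a) by $\Gamma$; clearly $\Gamma\ge k$. With $G$ and $\nu_l$ as in Lemma 3.1, put

$$V_c(y)=c+\frac12\sum_l\ln(1+y^2\nu_l),\qquad c\ge1+\frac E2.$$

Lemma 3.2, applied to $y^2G$, shows that $yV_c'(y)\le V_c(y)$. Thus $V_c(y)/y$ is nonincreasing. The product inequality in (3.7) gives $V_c(\sqrt e)\ge\Gamma/2$. Hence

$$V_c(y)\ge\frac{y\,\Gamma}{2\sqrt e},\qquad0<y\le\sqrt e.\tag{3.9}$$

For (a), take $c=E$ and apply Lemma 3.3 to the numbers $e\nu_l/144$, padded with zeros. By (3.9) and (3.7),

$$\frac\Gamma{24}\le V_E\Big(\frac{\sqrt e}{12}\Big)\le\frac92\Lambda+\frac e{128}k\le\frac92\Lambda+\frac e{128}\Gamma.$$

Since $\frac1{24}-\frac e{128}>\frac1{50}$, we obtain (a).

For (b), take $c=1+E/2$. We have $\ln(1+x)\le\eta x+\ln(1/\eta)$ for $x\ge0$ and $0<\eta\le1$. Use this in the $l$th term with $\eta=\min\{1,\delta_l/t\}$. Then (3.9) and (3.7) give

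$$\frac{yk}{\sqrt e}\le E+2+\frac{y^2k}t+\sum_l\ln_+\frac t{\delta_l}.$$

The choice $y=t/(2\sqrt e)$ yields (b). □

From now on, we write $\Gamma(k)=\sum_{l\le k}\ln(e/\sigma_l)$.

**Corollary 3.5** *For all $\alpha>0$ and $0<\varepsilon\le e^{-2}$, we have $N(H,\alpha,\varepsilon)\le225K$.*

*Proof* By (F1), Theorem 3.4 applies to the matrix (2.4) on $\operatorname{range}(A)$, with $\zeta=1$ and $\delta_l=1-\sigma_l$. If the tolerance is not reached at step $k$, then $\Gamma(k)\le225\Lambda$. But the terms of $\Gamma$ are nondecreasing, so $\Gamma(225K)\ge225\,\Gamma(K)>225\Lambda$. □

## 4 Sharpness of the bound

In this section $H$, $\alpha$ and $E\ge2$ are fixed, and $\delta_l=1-\sigma_l$. As in [15], we prescribe the residuals first and construct the matrix afterwards. The difficulty here is to respect the given singular values.

For $\tau\in\mathbf R$, let $u(\tau)\in L^2(\mathbf R)$ be the function equal to $\sqrt2e^{s-\tau}$ for $s<\tau$ and to zero otherwise. Then

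$$\langle u(\tau),u(\tau')\rangle=e^{-|\tau-\tau'|},\qquad\|u(\tau)-u(\tau')\|^2\le2|\tau-\tau'|.\tag{4.10}$$

We begin with an operator whose quadratic form is small along this curve.

**Lemma 4.1** *There is a self-adjoint operator $F$ with $\min\{\delta_1,\frac1{32}\}I\le F\le\frac1{32}I$ such that*

(a) *for each $l$, $\langle Fx,x\rangle\ge\min\{\delta_{2l-1},\frac1{32}\}\|x\|^2$ on a subspace of codimension at most $l-1$;*

(b) $\displaystyle\int_0^E\frac{d\tau}{\langle Fu(\tau),u(\tau)\rangle}\ge\frac\Lambda{224}$.

*Proof* We construct an increasing family of finite-rank orthogonal projectors $\Pi_t$, and put

$$F_t=\int_0^t(I-\Pi_s)\,ds,\qquad\Theta(t)=\int_0^E\frac{t\,d\tau}{\langle F_tu(\tau),u(\tau)\rangle},\qquad F=F_{1/32}.$$

Let $t_i=\min\{\delta_{2^{i+2}-3},\frac1{32}\}$ for $i\ge0$, and let $\Pi_t=0$ for $t<t_0$. For successive $i$ with $t_i<\frac1{32}$, put $d(\tau)=\langle F_{t_i}u(\tau),u(\tau)\rangle/t_i$. Divide $[0,E]$ into $2^i$ closed intervals $J$ on which $1/d$ has equal integrals. In each $J$ choose a minimum point $\tau_J$ of $d$. Enlarge the range of the projector by the vectors $u(\tau_J)$, and keep it fixed on $[t_i,t_{i+1})$.

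On that interval, $\operatorname{rank}\Pi_t\le2^{i+1}-1$ and $2^{i+2}-3\le p(t)<2^{i+3}$. In particular, $2\operatorname{rank}\Pi_t-1\le p(t)$. If $t<\delta_{2l-1}$, then $p(t)\le2l-2$, so $\operatorname{rank}\Pi_t\le l-1$. This proves (a).

We claim that $\Theta\ge\Psi/224$ on $(0,\frac1{32}]$. For $t\le t_0$ we have $\Theta=\Psi=E$. Assume the claim at $t_i$, let $t_i\le t\le t_{i+1}$, and put $\theta=t_i/t$.

On an interval $J$ of the $i$th division, let $\beta(\tau)=\min\{d(\tau),2|\tau-\tau_J|\}$. Since the projectors increase, and by (4.10), the squared distance of $u(\tau)$ from the enlarged range is at most $\beta(\tau)$. Therefore

$$\Theta(t)\ge\sum_Jf_J(t),\qquad\text{where}\quad f_J(t)=\int_J\frac{d\tau}g,\quad g=\theta(d-\beta)+\beta.$$

Moreover, $f_J(t_i)=2^{-i}\Theta(t_i)$. Fix $J$, write $f=f_J$, and observe that

$$tf'=\int_J\frac{\theta(d-\beta)}{g^2}\,d\tau,\qquad f-tf'=\int_J\frac\beta{g^2}\,d\tau.$$

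Let $d_0=d(\tau_J)$ and $\rho=\theta d_0/4$. As $F_{t_i}\le t_iI$, (4.10) gives $d_0\le d(\tau)\le2d_0+4|\tau-\tau_J|$ on $J$. At the points of $J$ with $|\tau-\tau_J|\le\rho$ we thus have $d\le3d_0$ and $\beta\le2\rho\le\theta d/2$. At these points,

$$4\rho\le g\le14\rho,\qquad\theta(d-\beta)\ge g/2.$$

We distinguish two cases.

*Case (i)* $J$ contains a point at distance $\rho$ from $\tau_J$. Integrating between these two points gives $tf'\ge1/28$.

*Case (ii)* All of $J$ lies within distance $\rho$ of $\tau_J$. Then $tf'\ge f/2$, $f\ge|J|/(14\rho)$ and $\beta/g\le|J|/(2\rho)\le7f$. Hence $f-tf'\le7f^2\le14f\cdot tf'$.

In both cases $tf'\ge f/(1+28f)$. Consequently, $\phi=224\cdot2^if$ satisfies $\phi(t_i)\ge\Psi(t_i)$ and

$$t\phi'\ge\frac{2^{i+3}\phi}{2^{i+3}+\phi}\ge\frac{p\phi}{p+\phi}\qquad\text{on }(t_i,t_{i+1}).$$

Comparison with (1.2) gives $\phi\ge\Psi$, and summation over $J$ proves the claim. The integral in (b) equals $32\,\Theta(\frac1{32})$, and $32\,\Psi(\frac1{32})\ge\Lambda$. This proves (b). □

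Next we turn this operator into a contraction for which GMRES is slow.

**Lemma 4.2** *There are an integer $M\ge0$ with $M+1\ge\Lambda/3584$, a matrix $L$ of order $M+1$ and a unit vector $u$ such that*

$$s_l(L)\le\max\{\sigma_{2l-1},\tfrac{31}{32}\}\quad\text{for all }l,\qquad\|\pi(L)u\|>e^{-E}\quad\text{for all }\pi\in\mathcal P_M.$$

*Proof* Let $D(\tau)=\langle Fu(\tau),u(\tau)\rangle$, with $F$ from Lemma 4.1. Starting at $E$, apply the map $\tau\mapsto\tau-4D(\tau)$ as long as the result is positive. This produces points $0<\tau_0<\cdots<\tau_M=E$ with $\tau_{i-1}=\tau_i-4D(\tau_i)$.

The $M+1$ intervals $[\tau_i-4D(\tau_i),\tau_i]$ cover $[0,E]$. On the $i$th of them, (4.10) and $\|F\|\le\frac1{32}$ give $|\sqrt{D(\tau)}-\sqrt{D(\tau_i)}|\le\frac12\sqrt{D(\tau_i)}$. The integral of $1/D$ over each is therefore at most $16$. By Lemma 4.1(b), $M+1\ge\Lambda/3584$.

Put $u_i=u(\tau_i)$ and work in $\mathcal X=\operatorname{span}\{u_0,\ldots,u_M\}$. Let $\widehat F$ be the compression of $F$ to $\mathcal X$, and let $B=(I-2\widehat F)^{1/2}$, which is nonsingular. Lemma 4.1(a), the min-max principle and $\sqrt{1-2x}\le1-x$ give $s_l(B)\le\max\{\sigma_{2l-1},\frac{31}{32}\}$.

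Define

$$\mathcal U_i=\operatorname{span}\{u_0,\ldots,u_{i-1}\},\qquad\mathcal V_i=\operatorname{span}\{u_i,\ldots,u_M\}.$$

By (4.10), the vectors $u_j-e^{\tau_i-\tau_j}u_i$, $j>i$, form a basis of $\mathcal U_{i+1}^\perp$. Hence $\mathcal V_i=\operatorname{span}\{u_i\}\oplus\mathcal U_{i+1}^\perp$.

Let $1\le i\le M$ and $y=\xi u_i+z\in\mathcal V_i$, with $z\perp\mathcal U_{i+1}$. The projection of $y$ onto $\mathcal U_i$ is $\xi e^{-4D(\tau_i)}u_{i-1}$, while

$$\|By\|^2\ge|\xi|^2+\|z\|^2-4D(\tau_i)|\xi|^2-\tfrac18\|z\|^2\ge e^{-8D(\tau_i)}|\xi|^2.$$

Thus $|\langle B^{-1}x,By\rangle|=|\langle x,y\rangle|\le\|x\|\|By\|$ for $x\in\mathcal U_i$ and $y\in\mathcal V_i$.

Apply (F4) to $B^{-1}$ and the projectors onto $\mathcal U_i$ and $B\mathcal V_i$. We obtain a contraction $W$ such that $L=BW$ satisfies

$$(I-L)\,\mathcal U_i\perp\mathcal V_i,\qquad i=1,\ldots,M.$$

By (F2), $s_l(L)\le s_l(B)$. Since $\mathcal V_i^\perp\subseteq\mathcal U_{i+1}$, we have $L^ju_0\in\mathcal U_{j+1}$, and so $(I-L)L^ju_0\perp u_M$ for $j<M$. Therefore, for $\pi\in\mathcal P_M$,

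$$\langle\pi(L)u_0,u_M\rangle=\langle u_0,u_M\rangle=e^{\tau_0-E}>e^{-E}.$$

We take $u=u_0$. □

The following lemma passes from inequalities for singular values to the exactly prescribed matrix $H$.

**Lemma 4.3** *Let $k\ge1$, $2k+1\le r$ and $\sigma_k>0$. Suppose that a square matrix $T$ and a unit vector $u$ satisfy $s_l(T)\le\sigma_l$ for $l\le k$, and $\|\pi(T)u\|>\varepsilon$ for all $\pi\in\mathcal P_k$. Then $N(H,\alpha,\varepsilon)>k$.*

*Proof* As $1$ is not an eigenvalue of $T$, the hypothesis implies that the vectors $x_j=T^ju$, $0\le j\le k$, are linearly independent. On their span, let $X$ be the orthogonal projection onto $\operatorname{span}\{x_0,\ldots,x_{k-1}\}$ followed by $T$. Then $Xx_j=x_{j+1}$ for $j<k$, the rank of $X$ is $k$, and $s_l(X)\le\sigma_l$.

Order an orthonormal eigenbasis of $C$ on $\operatorname{range}(H)$ by decreasing moduli of the eigenvalues. Let $\mathcal E_1$ be spanned by the first $k+1$ vectors and $\mathcal E_2$ by the next $k$. Identify the ordered left singular vectors of $X$ with the basis of $\mathcal E_1$. Then $X=CW$ for a contraction $W$ on $\mathcal E_1$.

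Put $z_0=0$. For $j=0,\ldots,k-1$, choose $g_j\in\mathcal E_2$ such that

$$g_i^*g_j=x_i^*(I-W^*W)x_j+z_i^*z_j\qquad(i\le j),$$

and put $z_{j+1}=Cg_j$. This is possible because the right-hand side defines a Gram matrix of order $j+1\le\dim\mathcal E_2$.

The families $\{x_j+z_j\}_{j<k}$ and $\{Wx_j+g_j\}_{j<k}$ have the same Gram matrix. So a unitary matrix $Q$ on $\operatorname{range}(H)$ maps the first to the second. Then $(CQ)^jx_0=x_j+z_j$ for $j\le k$, and

$$\|\pi(CQ)x_0\|\ge\|\pi(T)u\|>\varepsilon,\qquad\pi\in\mathcal P_k.$$

Minimizing the left-hand side over $\mathcal P_k$ is a least-squares problem of full column rank, so its minimum depends continuously on $Q$. After multiplying $Q$ by a unimodular number close to $1$, we may assume that $I+Q$ is nonsingular.

Define $S=\alpha(I-Q)(I+Q)^{-1}$ on $\operatorname{range}(H)$ and $S=0$ on $\operatorname{null}(H)$. Then $S$ is skew-Hermitian, $\operatorname{null}(A)=\operatorname{null}(H)$, and (2.4) holds with this $Q$. For $b=(\alpha I+H)x_0$ and $x^{(0)}=0$, the tolerance is not reached at step $k$. □

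We are now ready for the main result.

**Theorem 4.4** *Let $H\ne0$ be Hermitian positive semidefinite, let $\alpha>0$ and $0<\varepsilon\le e^{-2}$, and let $K$ be defined by (1.2) and (1.3). Then*

$$\frac K{3\cdot10^5}\le N(H,\alpha,\varepsilon)\le225\,K.$$

*Proof* The upper bound is Corollary 3.5. Put $c=3\cdot10^5$ and $k=\lfloor(K-1)/c\rfloor$. It suffices to prove $N(H,\alpha,\varepsilon)>k$, which is clear when $k=0$.

Let $k\ge1$. Since $\Gamma(K-1)\le\Lambda<\infty$, we have $2k+1\le K-1\le r$ and $\sigma_k>0$. Moreover,

$$(c-1)\,k\ln(e/\sigma_k)\le\Gamma(K-1)\le\Lambda.$$

Take $L$, $u$ and $M$ from Lemma 4.2, and put $\mu=\lceil64\ln(e/\sigma_k)\rceil$ and $T=L^\mu$. Then

$$k\mu\le\frac{65\Lambda}{c-1}<\frac\Lambda{3584}\le M+1.$$

Hence $\|\pi(T)u\|>\varepsilon$ for all $\pi\in\mathcal P_k$.

It remains to check that $s_l(T)\le\sigma_l$ for $l\le k$. Let $P$ be the number of indices with $\sigma_l>\frac{31}{32}$. If $l\le P$, then $s_l(T)\le s_l(L)\le\sigma_l$. If $l>P$, then at most $\lceil P/2\rceil\le l/2$ singular values of the contraction $L$ exceed $\frac{31}{32}$. In this case (F2) gives

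$$s_l(T)\le\Big(\prod_{i\le l}s_i(L)\Big)^{\mu/l}\le\Big(\frac{31}{32}\Big)^{\mu/2}\le e^{-\mu/64}\le\sigma_k\le\sigma_l.$$

Lemma 4.3 completes the proof. □

We remark that the geometric mean in the classical mixing-up effect appears as a special case. If $\sigma_1\le\frac12$, then $E\le\Lambda\le2E$ by (2.6). So $N(H,\alpha,\varepsilon)$ is comparable to the least $k$ with $\sigma_1\cdots\sigma_k\le\varepsilon$.

If instead $\sigma_r\ge\frac12$, then $N(H,\alpha,\varepsilon)$ is comparable to $\min\{\Lambda,r\}$. Every nonincreasing sequence in $[0,1)$ occurs as $\sigma_1,\ldots,\sigma_r$ for some $H$. Hence the bound $k\le225\Lambda$ in Theorem 3.4 is itself sharp up to a constant factor whenever $\delta_r\le\frac12$ and $r\ge\Lambda$.

## 5 Connections to the conjugate gradient method

For CG, a small outlying eigenvalue enters the iteration count only through its logarithm [2]. The same is true for HSS-GMRES, although the corresponding eigenvector of $H$ need not be related to any invariant subspace of $A$.

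**Corollary 5.1** *Let $A$ be positive semidefinite, let $q=\dim\operatorname{null}(H)-\dim\operatorname{null}(A)$, and let $E\ge2$. Choose any $0<\gamma_-\le\gamma_+$ and put $\alpha=\sqrt{\gamma_-\gamma_+}$. Let $\beta$ be the smallest nonzero singular value of $\mathbf A(\alpha)$. Then HSS-GMRES for (1.1) reduces its residual by the factor $e^{-E}$ as soon as*

$$k>6\Big(1+\sqrt{\frac{\gamma_+}{\gamma_-}}\Big)\Big(E+2+\sum_{\gamma_l<\gamma_-}\ln\frac{\gamma_-}{\gamma_l}+\sum_{\gamma_l>\gamma_+}\ln\frac{\gamma_l}{\gamma_+}+q\ln_+\frac2{\beta^2}\Big).$$

*In particular, the bound is independent of $S$ when $\operatorname{null}(A)=\operatorname{null}(H)$.*

*Proof* Work on $\operatorname{range}(A)$, where $\mathbf A=\mathbf A(\alpha)$ is nonsingular, and put $L=CQ$. The identity

$$2\mathcal H(\mathbf A)=\mathbf A^*\mathbf A+(I-L^*L)$$

and (F1) give $\lambda_l(\mathcal H(\mathbf A))\ge\max\{\beta^2/2,\,1-s_l(L)\}$. The numbers $1-s_l(L)$ consist of $q$ zeros and the values $\delta(\gamma_l)$, where

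$$\delta(\gamma)=\frac{2\min\{\alpha,\gamma\}}{\alpha+\gamma}.$$

Put $t=\delta(\gamma_\pm)=2/(1+\sqrt{\gamma_+/\gamma_-})$. The quotient $t/\delta(\gamma)$ is at most $1$ on $[\gamma_-,\gamma_+]$, at most $\gamma_-/\gamma$ below this interval, and at most $\gamma/\gamma_+$ above it. Now apply Theorem 3.4(b), with the lower bounds for the eigenvalues truncated at $1$, and use $2e<6$. □

Without preconditioning, we obtain a counterpart of the bounds in [6,12] that uses every eigenvalue of the Hermitian part.

**Corollary 5.2** *Let $A$ be positive semidefinite with $\operatorname{null}(A)=\operatorname{null}(H)$, let $E\ge2$, and let $0<\gamma\le\|A\|$. Then unpreconditioned GMRES for (1.1) reduces the residual by the factor $e^{-E}$ as soon as*

$$k>\frac{11\|A\|}\gamma\Big(E+2+\sum_{\gamma_l<\gamma}\ln\frac\gamma{\gamma_l}\Big).$$

*Proof* Apply Theorem 3.4(b) to $A/\|A\|$ on $\operatorname{range}(A)$, with $\zeta=0$ and $t=\gamma/\|A\|$. □

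## 6 Several examples

Consider the equation $-\nabla\cdot(c\nabla u)+v\cdot\nabla u=f$ on the $d$-dimensional unit torus; the cases $d=1,2$ with constant $v$ are treated in [3]. On a uniform grid with $n=m^d$ points, $m\ge3$, the scaled diffusion matrix is defined by

$$x^*Hx=\sum_{\text{edges }\{i,j\}}c_{ij}|x_i-x_j|^2,\qquad c_{ij}>0.$$

Its null space is spanned by the vector $\mathbf 1$ of ones. The null space condition therefore means $S\mathbf 1=0$. This holds for centered differences with any discretely divergence-free velocity, however large.

**Example 6.1** (Nearly impermeable interfaces) Divide the grid into $P+1$ rectangular boxes. Let $1\le c_{ij}\le c_{\max}$ within the boxes, and $\eta\le c_{ij}\le c_{\max}$ on all other edges, where $0<\eta\le1$.

Comparison with the Neumann Laplacians of the boxes shows that at most $P$ nonzero eigenvalues of $H$ are smaller than $4/m^2$. Comparison with the periodic Laplacian gives $\gamma_1\ge16\eta/m^2$ and $\gamma_r\le4dc_{\max}$. Corollary 5.1, with $\gamma_-=4/m^2$, $\gamma_+=4dc_{\max}$ and $\alpha=\sqrt{\gamma_-\gamma_+}$, yields

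$$N(H,\alpha,\varepsilon)\le1+6\big(1+m\sqrt{dc_{\max}}\big)\Big(E+2+P\ln\frac1\eta\Big).$$

If the interface coefficients equal $\eta$ and $P\ge1$, the count obtained from the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ grows like $\eta^{-1/2}$ as $\eta\to0$. The new bound grows like $\ln(1/\eta)$.

**Example 6.2** (The optimal parameter) Let all $c_{ij}$ lie between two fixed positive constants. In this example, $\asymp$, $\lesssim$ and $\gtrsim$ allow factors depending only on these constants and on $d$. Comparison with the periodic Laplacian gives $\gamma_l\asymp(l/n)^{2/d}$. We show that, for $2\le E\le n-1$,

$$\min_{\alpha>0}N(H,\alpha,\varepsilon)\asymp mE^{1-1/d},\qquad N(H,\alpha_\star,\varepsilon)\asymp\min\{mE,n\}.\tag{6.11}$$

For the first upper bound, take $\gamma_-=\gamma_{\lceil E\rceil}$ and $\gamma_+=\gamma_r$ in Corollary 5.1. Then $\sqrt{\gamma_+/\gamma_-}\asymp mE^{-1/d}$, and the sum of logarithms is $\lesssim E$. For the second, take $\gamma_-=\gamma_1$ and use finite termination.

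For the lower bounds, note that for every $\alpha$ a fixed fraction of the eigenvalues lies outside $(\alpha/2,2\alpha)$, once $n$ exceeds a constant. These eigenvalues give $\sigma_l\ge\frac13$. Together with $K\ge1$, this shows that $K\gtrsim\min\{\Lambda,n\}$.

Since $\delta(\gamma)\le2\min\{\gamma/\alpha,\alpha/\gamma\}$, we have $p(t)+1\gtrsim\min\{n,n(\alpha t)^{d/2}\}$ for all $t$. We also have $p(t)+1\gtrsim n$ for $t\ge c_0\alpha$, with a suitable constant $c_0$. Furthermore,

$$E+n(\alpha t)^{d/2}\ge mE^{1-1/d}\sqrt{\alpha t}.$$

Hence (2.6) gives

$$\frac1\Lambda\lesssim\frac1n+\int_0^{c_0\alpha}\frac{dt}{E+n(\alpha t)^{d/2}}\lesssim\frac1n+\min\Big\{\frac1{mE^{1-1/d}},\ \frac\alpha E\Big\}.$$

As $\alpha_\star\asymp1/m$ and $mE^{1-1/d}\le n$, Theorem 4.4 proves (6.11).

Thus the parameter $\alpha=\sqrt{\gamma_{\lceil E\rceil}\gamma_{\max}}$ is worst-case optimal up to a constant factor. It depends on the tolerance. In two dimensions it reduces the dependence on the tolerance from $\ln(1/\varepsilon)$ to $\sqrt{\ln(1/\varepsilon)}$. We emphasize that the lower bounds in (6.11) range over all admissible skew-Hermitian matrices, including those that are not discretized convection terms.

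## 7 Concluding remarks

Under the condition $\operatorname{null}(A)=\operatorname{null}(H)$, equations (1.2) and (1.3) give the worst-case iteration count of HSS-GMRES up to an absolute constant factor. No clustering, diagonalizability or bound on the skew-Hermitian part is needed. Theorem 3.4 applies to every matrix $I-L$ with $\|L\|<1$. It therefore also gives upper bounds for the normal, positive-definite and triangular variants of the splitting discussed in [3], whenever their first part is positive definite.

Our results concern unrestarted GMRES in exact arithmetic, and the matrices in the lower bound may be dense and complex. It remains to find sharp constants, to treat restarts and inexact inner solves, and to obtain matching bounds when the null space condition fails.
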